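# Concave Bandits without a Prescribed Accuracy: The Logarithmic Factor Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study concave bandits with 1-subgaussian rewards when the algorithm is given its sample budget but not the accuracy $\varepsilon$ or the confidence $\delta$. For $n$ equally spaced arms, the best sample complexity valid for every $\varepsilon$ is $(B_n+o(1))\,\varepsilon^{-2}\log(1/\delta)$ as $\delta\to0$, and we prove that $B_n=4\log n+\Theta(\sqrt{\log n})$. For bounded continuous concave functions on $[0,1]$, an integral test determines which tails of the error are attainable. Subgaussian tails at the rate $T^{-1/2}$ are not.

## I. Introduction

In a concave bandit problem the arms lie on a line, their expected rewards follow an unknown concave function, and a good arm has to be selected from noisy samples. Szögi [1] gave halving algorithms that find an $\varepsilon$-optimal arm among $n$ equally spaced arms with probability $1-\delta$, using

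$$\mathcal O\left(\frac1{\varepsilon^2}\left((\log n)^2+\log n\cdot\log\frac1\delta\right)\right)$$

samples. For $L$-Lipschitz functions on $[0,1]$, the same paper obtains this bound with $\log(L/\varepsilon)$ in place of $\log n$.

The logarithm multiplying $\log(1/\delta)$ can be removed by tuning the algorithm to one pair $(\varepsilon,\delta)$, as recalled in Section II. We ask whether it can be removed for all pairs at once. Such a guarantee describes the whole distribution of the error, and it has been studied for unstructured arms in [4]. For those arms, uniform sampling already works with about $4n\varepsilon^{-2}\log(1/\delta)$ samples for every $\varepsilon$ as $\delta\to0$.

For concave arms the logarithm cannot be removed, and we determine its size.

- For $n$ equally spaced arms, the best coefficient of $\varepsilon^{-2}\log(1/\delta)$ that is valid for every $\varepsilon$ as $\delta\to0$ lies between $4(\sqrt{\log n}+1/2)^2$ and $4(\sqrt{\log n}+3)^2$ (Theorems 1 and 2).
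- For continuous concave $f:[0,1]\to[0,1]$ and nondecreasing $\psi(z)/z$, an error of order $\sqrt{\psi(\log(1/\delta))/T}$ is attainable from $T$ samples for all $\delta\le1/e$ at once if and only if $\int_1^\infty dz/\psi(z)<\infty$ (Theorem 4).
- For the same functions, a subgaussian bound covering all accuracies above $\varepsilon_0$ costs a factor of order $\log\min\{\sqrt T,1/\varepsilon_0\}$ (Theorem 5).

These lower bounds concern simultaneous guarantees. They do not make the bounds of [1] optimal for a single prescribed pair $(\varepsilon,\delta)$.

## II. Multi-armed Bandits with a Fixed Budget

Arm $a$ has expected reward $f(a)$, and each sample is drawn independently from the distribution of the chosen arm. The *regret* of arm $a$ is $\rho(a)=f^*-f(a)$, where $f^*$ is the largest expected reward of an arm. The arm is $\varepsilon$-optimal if $\rho(a)\le\varepsilon$. Logarithms are natural unless a base is shown.

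**Definition 1.** *A budget-only algorithm receives the set of arms and an integer $T$. It takes at most $T$ samples, possibly adaptively and with randomization, and returns an arm $\hat a$.*

**Definition 2.** *A budget-only algorithm has coefficient $B$ on a class of problems if, for every problem in the class and every $\varepsilon>0$,*

$$\limsup_{T\to\infty}\frac1T\log\mathbb P(\rho(\hat a)>\varepsilon)\le-\frac{\varepsilon^2}{B}.$$

Thus, on each problem and for each $\varepsilon$, a budget of $(B+o(1))\varepsilon^{-2}\log(1/\delta)$ gives failure probability at most $\delta$ as $\delta\to0$.

The closest earlier algorithms receive more than the budget. Zhang, Zheng and Lavaei [2] take $\varepsilon$ and a small $\delta$ as input and use $\mathcal O(\varepsilon^{-2}\log(n/\delta))$ samples. On $[0,1]$, Carpentier, Rouyer, Tsybakov and Akhavan [3] obtain expected regret $\mathcal O(T^{-1/2})$. With $\delta$ as input, their regret is

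$$\mathcal O\left(\sqrt{\frac{\log(1/\delta)}T}\,\Big(\log\log\frac1\delta\Big)^2\right)$$

with probability $1-\delta$.

Related costs of missing information are known in other problems. A factor $\log n$ is lost in unstructured best-arm identification when the complexity of the problem is unknown [5], and the attainable exponents there are studied in [6]. Estimators tuned to one $\delta$ and estimators valid for many are separated in heavy-tailed mean estimation [7].

## III. Concentration and Change of Measure

A random variable $X$ is $\sigma$-subgaussian if $\mathbb E\,e^{s(X-\mathbb EX)}\le e^{s^2\sigma^2/2}$ for all real $s$. We use two standard facts [8], [9].

**Statement 1.** *If $X$ is $\sigma$-subgaussian and $b\geq0$, then $\mathbb P(X-\mathbb EX\ge b)\le e^{-b^2/(2\sigma^2)}$, and the same bound holds for the lower tail. The parameters $\sigma^2$ add under independent sums. In particular, the mean of $N$ independent 1-subgaussian variables is $N^{-1/2}$-subgaussian.*

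**Statement 2.** *Let an algorithm sample at most $T$ arms $a_1,a_2,\dots$, with Gaussian rewards of variance 1. For any two mean functions $u,g$ and any event $E$ determined by the run,*

$$\frac12\,\mathbb E_u\sum_t\big(g(a_t)-u(a_t)\big)^2\ \ge\ \mathbb P_u(E)\log\frac1{\mathbb P_g(E)}-\log2 .$$

The left side is the relative entropy between the laws of the two runs. The right side is a lower bound for the relative entropy between the two laws of the indicator of $E$.

## IV. Finitely Many Arms: The Lower Bound

The assumptions are those of [1, Section VII], with an arbitrary number of arms.

**Assumption 1.** *The arms are $0,1,\dots,n-1$, where $n\ge2$, and $f$ is concave.*

**Assumption 2.** *The arms are 1-subgaussian.*

Let $B_n$ be the infimum of the coefficients attainable under these assumptions, and put

$$A_n=\sum_{i=1}^{n-1}\frac{2i-1}{i^2}.$$

**Theorem 1.** *Under Assumptions 1–2,*

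$$B_n\ \ge\ 2\big(\sqrt{A_n}+1\big)^2\ \ge\ 4\Big(\sqrt{\log n}+\frac12\Big)^2 .$$

*This holds even if the rewards are known to be Gaussian with variance 1 and means in $[0,1]$.*

For $n=2$ the first bound equals 8, which is attained by sampling both arms equally. For general $n$ we use a sequence so strongly curved that any initial segment can be tilted upwards without changing the remaining arms.

*Proof.* Fix $M\ge3$ and set

$$\theta=A_n^{-1/2},\qquad \gamma=1-(M-1)^{-2},\qquad u(i)=-M^i,\qquad H_k=(M-1)^2M^k .$$

For $1\le k\le n-1$, let $g_k=u+h_k$, where

$$h_k(i)=\begin{cases}-\theta H_k,& i=0,\\ H_k\,i/k,&1\le i\le k,\\ 0,& i>k.\end{cases}$$

The second difference of $u$ at $i$ is $-(M-1)^2M^{i-1}$. The only positive second difference that $h_k$ can have is $H_k$, at $i=k+1$, where that of $u$ equals $-H_k$. Hence $g_k$ is concave.

Arm 0 is the unique optimal arm under $u$. Under $g_k$ its regret is at least

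$$g_k(k)-g_k(0)=(1+\theta)H_k-M^k+1>(\gamma+\theta)H_k .$$

Consider an algorithm with coefficient $B$, and let $E=\{\hat a=0\}$. Then $\mathbb P_u(E)\to1$, while

$$\mathbb P_{g_k}(E)\le\exp\big(-T(\gamma+\theta)^2H_k^2/B+o(T)\big).$$

Along a subsequence of budgets, the expected number of samples of each arm $i$ under $u$, divided by $T$, converges to some $w_i$. These limits satisfy $\sum_iw_i\le1$. Statement 2 gives

$$\frac12\sum_iw_ih_k(i)^2\ge\frac{(\gamma+\theta)^2H_k^2}{B}.\tag{1}$$

Write $S_k=\sum_{i=1}^kw_ii^2$ and $c=2(\gamma+\theta)^2/B$. Then (1) says that $S_k\ge(c-w_0\theta^2)k^2$ for every $k$. Put $d_k=k^{-2}$ for $1\le k<n$ and $d_n=0$. Summing by parts twice,

$$\begin{aligned}1-w_0\ \ge\ \sum_{i=1}^{n-1}w_i&=\sum_{k=1}^{n-1}(d_k-d_{k+1})S_k\\&\ge(c-w_0\theta^2)\sum_{k=1}^{n-1}(d_k-d_{k+1})k^2\\&=(c-w_0\theta^2)A_n=cA_n-w_0 .\end{aligned}$$

Thus $cA_n\le1$, that is, $B\ge2(\gamma\sqrt{A_n}+1)^2$.

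A common increasing affine map takes the values of $u,g_1,\dots,g_{n-1}$ into $[0,1]$. It multiplies both sides of (1) by the same factor, so the bound holds for such means too. Letting $M\to\infty$ proves the first inequality.

For the second, note that

$$2\log n-A_n=\sum_{i=1}^{n-1}\Big(2\log\Big(1+\frac1i\Big)-\frac2i+\frac1{i^2}\Big).$$

The terms are nonnegative, and the infinite sum is $\pi^2/6-2\gamma_E<1/2$, where $\gamma_E$ is Euler's constant. Since $A_n\ge1$, it follows that $\sqrt{2\log n}-\sqrt{A_n}\le1/4$. Hence $\sqrt{A_n}+1\ge\sqrt2(\sqrt{\log n}+1/2)$. □

## V. Finitely Many Arms: A Recursive Algorithm

Algorithm 1 keeps an estimate $u\in\mathbb R^n$ of the means, which need not be concave. It explores all distances from the empirical leader, and finally averages the leaders.

Exploring at all scales around an estimated optimum goes back to Bubeck and Eldan [10]. Pairing an exploration rule with an online estimator is the principle of [11]. To obtain the constant 4, we make the two arms at each distance share a single allowance of samples.

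Put $\lambda=\sqrt{2\log n}>1$ and $c_r=2/(r+1/2)$. Given $u$, let $x=x(u)$ be its smallest maximizer. For $r\ge1$, define $p_r,q_r\ge0$ as follows.

- If both $x+r$ and $x-r$ are arms, choose them so that $p_r+q_r=1$ and $p_r(u_x-u_{x+r})=q_r(u_x-u_{x-r})$.
- If only $x+r$ is an arm, take $(p_r,q_r)=(1,0)$. If only $x-r$ is an arm, take $(p_r,q_r)=(0,1)$.

The weights $w=w(u)$ of the arms are

$$w_x=2\lambda,\qquad w_{x+r}=c_rp_r,\qquad w_{x-r}=c_rq_r .$$

By convexity, $c_r\le2\int_r^{r+1}ds/s$, so $\sum_iw_i\le\lambda^2+2\lambda$. Finally, let $D=5n\lambda(\lambda+4.4)$.

**Algorithm 1**

> **Input:** a budget $T\ge4D^2$.
> **Output:** an arm $\hat a$.
>
> 1. Set $u=0$, $\eta=T^{-1/2}$ and $K=\lfloor T/D\rfloor$.
> 2. For $\ell=1,\dots,K$:
>    - Set $x_\ell=x(u)$ and $N_i^\ell=\lceil5n\,w_i(u)\rceil$ for every $i$.
>    - For every $i$ with $N_i^\ell>0$, take $N_i^\ell$ new samples of arm $i$, with mean $\hat\mu_i$, and replace $u_i$ by $u_i+\eta N_i^\ell(\hat\mu_i-u_i)$.
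> 3. Set $\bar x=(x_1+\dots+x_K)/K$.
> 4. Take $\lceil5n\lambda K\rceil$ new samples of each of $\lfloor\bar x\rfloor$ and $\lceil\bar x\rceil$. Return the one with the larger sample mean.

The number of samples is at most $K\big(5n\lambda(\lambda+4)+n+2\big)\le KD\le T$. Also $N_i^\ell\le D$, so $\eta N_i^\ell\le1/2$.

**Theorem 2.** *Under Assumptions 1–2, for every $T\ge4D^2$ and every $\varepsilon>0$, Algorithm 1 satisfies*

$$\mathbb P(\rho(\hat a)>\varepsilon)\le\exp\left(-\frac{(T-D)\,\varepsilon^2}{4(\sqrt{\log n}+3)^2}+\Big(1+\frac{\|f\|^2}2\Big)\sqrt T\right),$$

*where $\|f\|^2=\sum_if(i)^2$. In particular, $B_n\le4(\sqrt{\log n}+3)^2$.*

**Lemma 1.** *For every $u\in\mathbb R^n$ and every concave $f$,*

$$\rho(x(u))^2\le\frac{\lambda+2}{\lambda}\sum_iw_i(u)\,(f(i)-u_i)^2 .$$

*Proof.* Write $h_i=f(i)-u_i$ and $H=\rho(x)$. We may assume $H>0$. The two sides are treated symmetrically, so suppose that $x+k$ is optimal for some $k\ge1$.

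Let $1\le r\le k$. Concavity gives $f(x+r)-f(x)\ge Hr/k$. If $x-r$ is an arm, it also gives $f(x)-f(x-r)\ge Hr/k$. Omitting terms with coefficient zero, we obtain

$$\begin{aligned}p_r(h_{x+r}-h_x)+q_r(h_x-h_{x-r})&\ge\frac{Hr}k+p_r(u_x-u_{x+r})-q_r(u_x-u_{x-r})\\&\ge\frac{Hr}k .\end{aligned}$$

The left side is at most $s_r+|h_x|$, where $s_r=(p_rh_{x+r}^2+q_rh_{x-r}^2)^{1/2}$.

Put $S^2=\sum_{i\ne x}w_ih_i^2$ and $V=\sum_{r\le k}c_rr^2$. We have $c_rr\le2$ and $c_rr^2\ge2r-1$, so $V\ge k^2$. Multiply the inequality $Hr/k\le s_r+|h_x|$ by $c_rr$ and sum over $r\le k$. By the Cauchy–Schwarz inequality,

$$\frac{HV}k\le\sqrt V\,S+2k|h_x| .$$

Hence $H\le S+2|h_x|$. Another application of Cauchy–Schwarz gives $H^2\le(1+2/\lambda)(S^2+2\lambda h_x^2)$. □

The next lemma is an exponential form of the energy inequality for the least-mean-squares recursion; compare [12]. Let $h^\ell=f-u$ at the start of round $\ell$, and put

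$$Q=\sum_{\ell=1}^K\sum_iN_i^\ell(h_i^\ell)^2 .$$

**Lemma 2.** $\ \mathbb E\,e^{Q/2}\le\exp\big((1+\|f\|^2/2)\sqrt T\big)$.

*Proof.* Condition on the earlier rounds, and consider one arm with error $h$ that is sampled $N\ge1$ times. With $\alpha=\eta N\le1/2$, its new error is

$$h'=(1-\alpha)h-\alpha\xi/\sqrt N,$$

where $\xi$ is centered and 1-subgaussian. Let $Z$ be an independent standard normal variable. Then

$$\begin{aligned}\mathbb E\exp\frac{h'^2}{2\eta}=\mathbb E\exp\frac{h'Z}{\sqrt\eta}&\le\mathbb E\exp\left(\frac{(1-\alpha)hZ}{\sqrt\eta}+\frac{\alpha Z^2}2\right)\\&=\frac1{\sqrt{1-\alpha}}\exp\frac{(1-\alpha)h^2}{2\eta}\\&\le\exp\left(\eta N+\frac{h^2}{2\eta}-\frac{Nh^2}2\right).\end{aligned}$$

The arms are conditionally independent within a round. Therefore

$$\exp\left(\frac{\|h^{\ell+1}\|^2}{2\eta}+\sum_{s\le\ell}\sum_iN_i^s\Big(\frac{(h_i^s)^2}2-\eta\Big)\right)$$

is a supermartingale with initial value $\exp(\|f\|^2/(2\eta))$. Take $\ell=K$, and use $\sum_{s,i}N_i^s\le T$ and $\eta=T^{-1/2}$. □

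*Proof of Theorem 2.* Let $W=5n\lambda K$ and $\bar\rho=K^{-1}\sum_\ell\rho(x_\ell)$. Lemma 1 and Jensen's inequality give

$$Q\ge\frac{W\bar\rho^2}{\lambda+2}.$$

The piecewise linear interpolation of the means is concave, so the better of $\lfloor\bar x\rfloor$ and $\lceil\bar x\rceil$ has regret at most $\bar\rho$. If $\bar\rho<\varepsilon$, failure requires an arm that is worse by more than $\varepsilon-\bar\rho$ to win in step 4. By Statement 1, the failure probability given the $K$ rounds is therefore at most $\exp(-W(\varepsilon-\bar\rho)_+^2/4)$.

By Cauchy–Schwarz,

$$\frac{\bar\rho^2}{\lambda+2}+\frac{(\varepsilon-\bar\rho)_+^2}2\ge\frac{\varepsilon^2}{\lambda+4}.$$

Consequently,

$$\mathbb P(\rho(\hat a)>\varepsilon)\le\exp\left(-\frac{W\varepsilon^2}{2(\lambda+4)}\right)\mathbb E\,e^{Q/2}.$$

Now $W\ge(T-D)/(\lambda+4.4)$, and

$$2(\lambda+4)(\lambda+4.4)\le2(\lambda+3\sqrt2)^2=4(\sqrt{\log n}+3)^2 .$$

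Lemma 2 completes the proof. □

Theorem 2 is useful only for large budgets. The halving scheme of [1] reaches the right order, with a larger constant, already at small budgets.

**Remark 1.** Let $n=2^m+1$ with $m\geq1$, and let $N=\lfloor T/(2m+1)\rfloor\ge1$. As in [1, Algorithm 2], compare the three quartile arms of the current interval and keep the half-length interval centered at the empirical winner. When three arms remain, return their empirical winner. Sample each arm $N$ times when it is first needed, and reuse that mean afterwards. Under Assumptions 1–2, for every $\varepsilon>0$,

$$\mathbb P(\rho(\hat a)>\varepsilon)\le(4m+2)\,e^{-N\varepsilon^2/128}.$$

Indeed, at most $2m+1$ arms are sampled, so outside an event of this probability all estimates are accurate to $\varepsilon/8$. Fix an optimal arm $a^*$. If it survives, the regret is at most $\varepsilon/4$. Otherwise, let $x$ win the round that removes it, and let $x'$ be the next quartile arm towards $a^*$. Since $|a^*-x|\le3|x'-x|$, concavity gives $\rho(x)\le3(f(x')-f(x))\le3\varepsilon/4$. The sample mean of the winner never decreases, so at most $\varepsilon/4$ more is lost.

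## VI. Infinitely Many Arms: The Lower Bound

On an interval, the different accuracies compete for the same samples. The following inequality holds at every finite budget, whatever parameters the algorithm was tuned to.

**Theorem 3.** *Consider any algorithm that takes at most $T$ samples from the arms $[0,1]$, with Gaussian rewards of variance 1. Let $p(\varepsilon)$ be the supremum of $\mathbb P_f(\rho(\hat a)>\varepsilon)$ over all concave $L$-Lipschitz functions $f:[0,1]\to[0,L]$. If $0<\varepsilon_0\le L/72$ and $p(\varepsilon_0)\le1/2$, then*

$$\int_{4\varepsilon_0}^{L/18}\log\frac1{4p(\varepsilon)}\,\frac{d\varepsilon}{\varepsilon^3}\le27\,T .$$

*Proof.* Put $c=L/2$ and $u(a)=c(1-a^2)$, and define

$$\varphi(s)=\begin{cases}3s+s^2,&0\le s\le1,\\(3-s)^2,&1\le s\le3,\\0,&s\ge3.\end{cases}$$

For $4\varepsilon_0\le\varepsilon\le L/18$, let $r=\sqrt{\varepsilon/c}\le1/3$ and $g_\varepsilon(a)=u(a)+\varepsilon\varphi(a/r)$. This function has slope $3cr$ on $[0,r]$ and slope $-6cr$ on $[r,3r]$, and it joins $u$ tangentially at $3r$. Thus $u$ and $g_\varepsilon$ both belong to the class.

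Let $E=\{\hat a\le\sqrt{\varepsilon_0/c}\}$. By assumption, $\mathbb P_u(E)\ge1/2$. On $E$ we have $\hat a\le r/2$, so the regret under $g_\varepsilon$ is at least $3\varepsilon/2$. Hence $\mathbb P_{g_\varepsilon}(E)\le p(\varepsilon)$, and Statement 2 gives

$$\log\frac1{4p(\varepsilon)}\le\varepsilon^2\,\mathbb E_u\sum_t\varphi\big(a_t\sqrt{c/\varepsilon}\big)^2 .$$

Integrate this against $\varepsilon^{-3}d\varepsilon$. A sample at $a_t=0$ contributes nothing. Any other sample contributes at most

$$2\int_0^3\varphi(s)^2\frac{ds}s\le2\int_0^1s(3+s)^2ds+2\int_1^3(3-s)^4ds=\frac{27}2+\frac{64}5<27 .$$

There are at most $T$ samples. □

## VII. Infinitely Many Arms: The Attainable Tails

**Assumption 3.** *The arms are the points of $[0,1]$, and $f:[0,1]\to[0,1]$ is continuous and concave.*

**Theorem 4.** *Let $\psi:[1,\infty)\to(0,\infty)$ be such that $\psi(z)/z$ is nondecreasing. The following are equivalent.*

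1. *There are a budget-only algorithm and a constant $C$ such that, for all problems satisfying Assumptions 2–3, all $T\geq1$ and all $z\ge1$,*
$$\mathbb P\left(\rho(\hat a)>C\sqrt{\psi(z)/T}\right)\le e^{-z}.$$
2. $\displaystyle\int_1^\infty\frac{dz}{\psi(z)}<\infty$.

**Theorem 5.** *Let $B(T,\varepsilon_0)$ be the infimum of the numbers $B>0$ for which some algorithm with at most $T$ samples satisfies*

$$\mathbb P(\rho(\hat a)>\varepsilon)\le\exp(1-T\varepsilon^2/B)\qquad\text{for all }\varepsilon\ge\varepsilon_0$$

*on all problems satisfying Assumptions 2–3. If $\Lambda=\min\{\sqrt T,1/\varepsilon_0\}$ exceeds an absolute constant, then $B(T,\varepsilon_0)=\Theta(\log\Lambda)$.*

For the upper bounds we first need an algorithm for one confidence level. The following one is a simple variant of the shrinking grid of [2].

**Lemma 3.** *Under Assumptions 2–3, for every $N\ge1$ and $y\ge1$, some algorithm with at most $N$ samples has regret at most $C_0\sqrt{y/N}$ with probability at least $1-e^{-y}$. Here $C_0$ is an absolute constant.*

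*Proof.* Start with $I=[0,1]$ and run rounds $\ell=0,\dots,k-1$. In round $\ell$, put $R=2^{-\ell}$ and $s=|I|/48$, and do the following.

1. Sample each of the 49 equally spaced points of $I$ exactly $\lceil512\cdot4^\ell(y+5+k-\ell)\rceil$ times.
2. Keep the points whose sample mean is within $R/4$ of the largest.
3. Extend their convex hull by $s$ on both sides, and intersect it with $I$ to obtain the next interval.

At the end, return a kept point. The number of samples is at most $c_04^ky$ for an absolute constant $c_0$. By Statement 1, all estimates are accurate to $R/16$ in their rounds, except with probability at most $98e^{-y-5}\sum_{j\ge1}e^{-j}\le e^{-y}$. Assume that they are.

Fix a maximizer $a^*$. We show by induction that $I$ contains $a^*$, and that the interval $\{a\in I:\rho(a)\le R\}$ has length at least $|I|/3$. This holds initially.

Shrinking the latter interval towards $a^*$ by a factor 8 gives an interval $J\ni a^*$ of length at least $2s$, on which $\rho\le R/8$. It contains at least two grid points, one of them within $s$ of $a^*$. Their estimates are at least $f^*-3R/16$, and no estimate exceeds $f^*+R/16$, so they are kept.

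Every kept point has regret at most $3R/16+R/4+R/16=R/2$. By concavity the same holds on their convex hull, whose length is at least $s$. This proves the induction step, and the final regret is at most $2^{-k}$.

Choose the largest $k\ge1$ with $c_04^ky\le N$. If there is none, return any arm. In both cases $C_0=2\sqrt{c_0}$ works. □

Algorithm 2 runs this procedure at several confidence levels. It then selects a candidate by a penalized comparison, in the spirit of Lepski [13].

**Algorithm 2**

> **Input:** a budget $T$ and weights $\pi_{j_0}\ge\pi_{j_0+1}\ge\dots\ge0$ with sum at most 1, where $j_0\ge0$.
> **Output:** an arm $\hat a$.
>
> 1. Set $N_j=\lfloor\pi_jT/2\rfloor$ and $y_j=2^{j+2}$.
> 2. For each $j$ with $N_j\ge1$:
>    - Run the algorithm of Lemma 3 with $(N_j,y_j)$ to obtain an arm $X_j$.
>    - Take $N_j$ new samples of $X_j$, with mean $\hat\mu_j$, and set $b_j=\sqrt{2y_j/N_j}$.
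> 3. Return the $X_j$ that maximizes $\hat\mu_j-b_j$, or any arm if there is no candidate.

**Lemma 4.** *Under Assumptions 2–3, there is an absolute constant $C_1\ge2$ such that, for every $j$ with $\pi_j>0$, Algorithm 2 satisfies*

$$\mathbb P\left(\rho(\hat a)>C_1\sqrt{\frac{2^j}{\pi_jT}}\right)\le\exp(-2^{j+1}).$$

*Proof.* If $N_j=0$, the threshold exceeds 1 and there is nothing to prove. Otherwise $N_j\ge\pi_jT/4$. Consider the three conditions

$$\rho(X_j)\le C_0\sqrt{y_j/N_j},\qquad\hat\mu_j\ge f(X_j)-b_j,\qquad\hat\mu_i\le f(X_i)+b_i+b_j\ \text{ for all }i .$$

Each of the first two fails with probability at most $e^{-y_j}$. For the third, we have

$$N_i(b_i+b_j)^2/2\ge y_j+y_i/2 .$$

This follows from $N_i\ge N_j$ when $i\le j$, and from $y_i\ge2y_j$ when $i>j$. Since $\sum_ie^{-y_i/2}<1$, the third condition also fails with probability at most $e^{-y_j}$. The total is at most $3e^{-y_j}\le\exp(-2^{j+1})$.

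If all three conditions hold and $X_i$ is returned, then

$$f(X_i)\ge\hat\mu_i-b_i-b_j\ge\hat\mu_j-2b_j\ge f(X_j)-3b_j .$$

Hence $C_1=4(C_0+3\sqrt2)$ works. □

*Proof of Theorem 4.* Suppose that the integral converges. Since $\psi$ is increasing, $\Sigma=\sum_{j\ge0}2^j/\psi(2^j)$ is finite. Use Algorithm 2 with the nonincreasing weights $\pi_j=2^j/(\Sigma\,\psi(2^j))$. For $2^j\le z<2^{j+1}$, Lemma 4 gives the required bound with $C=C_1\sqrt\Sigma$.

Conversely, suppose that the first condition holds. Put $\varepsilon(z)=C\sqrt{\psi(z)/T}$, and apply Theorem 3 with $L=1$, $\varepsilon_0=\varepsilon(2)$ and $T$ large. We have $p(\varepsilon)\le e^{-z}$ whenever $\varepsilon(z)\le\varepsilon$. Since $\log4<2$, it follows that for $\varepsilon\ge\varepsilon_0$,

$$\log\frac1{4p(\varepsilon)}\ge\int_2^\infty\mathbf 1\{\varepsilon(z)\le\varepsilon\}\,dz .$$

For $z\ge32$ we have $\psi(z)\ge16\psi(2)$, and thus $\varepsilon(z)\ge4\varepsilon_0$. Exchanging the integrals in Theorem 3 and dividing by $T$ gives

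$$27\ge\int_{32}^\infty\left(\frac1{2C^2\psi(z)}-\frac{162}T\right)_+dz .$$

As $T\to\infty$, monotone convergence yields $\int_{32}^\infty dz/\psi(z)\le54C^2$. □

*Proof of Theorem 5.* For the upper bound, put $J=\lceil2\log_2\Lambda\rceil+2$ and $B=C_1^2J$. Only accuracies $\varepsilon\in[\varepsilon_0,1]$ with $z=T\varepsilon^2/B\ge1$ need to be considered. Any two such values of $z$ have ratio at most $\Lambda^2$, so they are covered by $J$ consecutive intervals $[2^j,2^{j+1})$ with $j\geq0$. Give these indices weight $1/J$ and apply Lemma 4.

For the lower bound, let $B$ be attainable. We may assume $B\le\log\Lambda$. Put

$$\varepsilon_1=\max\{\varepsilon_0,\sqrt{3B/T}\}\le\frac{\sqrt{3\log\Lambda}}{\Lambda}.$$

With $L=1$ we have $p(\varepsilon_1)\le e^{-2}$. For $\varepsilon\ge4\varepsilon_1$ we also have

$$\log\frac1{4p(\varepsilon)}\ge\frac{T\varepsilon^2}B-1-\log4\ge\frac{T\varepsilon^2}{2B}.$$

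For large $\Lambda$, Theorem 3 therefore gives

$$B\ge\frac1{54}\log\frac1{72\varepsilon_1}=\Omega(\log\Lambda).$$

□

## VIII. Conclusion

For $n$ equally spaced concave arms with 1-subgaussian rewards, the best budget-only algorithms have sample complexity

$$\Big(4\log n+\Theta\big(\sqrt{\log n}\big)\Big)\frac1{\varepsilon^2}\log\frac1\delta$$

as $\delta\to0$, when one coefficient must serve for every $\varepsilon$. The factor $\log n$ in [1] is therefore of the right order for such a guarantee, and its leading constant can be lowered to 4 but no further.

For continuous concave functions from $[0,1]$ to $[0,1]$, covering all accuracies above $\varepsilon_0\geq T^{-1/2}$ costs a factor of order $\log(1/\varepsilon_0)$ for small $\varepsilon_0$. Moreover, by Theorem 4, a budget-only algorithm can guarantee regret

$$\mathcal O\left(\sqrt{\frac{\log(1/\delta)}T}\,\Big(\log\log\frac1\delta\Big)^\beta\right)$$

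with probability $1-\delta$ for all small $\delta$ if and only if $\beta>1/2$.

The coefficient of $\sqrt{\log n}$ in $B_n$ and the best constant in Theorem 3 are not determined here.
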